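# Horn identification by splitting on a variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dechter and Pearl proved that a relation with $m$ tuples over $n$ Boolean variables, if it has a Horn description at all, has one with at most $mn^2$ clauses that can be found in $O(m^2n^2)$ time. We prove this theorem, with the sharper known bound of $mn$ clauses, by a direct induction. We split the relation on a variable, describe the two halves, and merge the descriptions without creating a clause. The merge is justified by intersecting two tuples. The same induction establishes the classical characterization of Horn relations, and it can be implemented in $O(mn^4)$ time, which is linear in the number of tuples.

## 1. Introduction

A table of observations is often more useful once it has been turned into rules. Horn rules are a natural choice, because deduction from them is fast. We are thus led to ask whether a given table is exactly the set of models of some Horn theory, and how to find that theory.

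Dechter and Pearl [2] showed that both tasks take polynomial time. Their central result, Theorem 4.10 of [2], produces at most $mn^2$ clauses in $O(m^2n^2)$ time from a Horn relation with $m$ tuples over $n$ variables. The proof, whose method they credit to Angluin, collects an *envelope* of excluded tuples lying just above the relation and computes the least member of the relation above each of them. An extremal argument along descending paths then shows that the resulting clauses exclude everything they should. This argument can be shortened in the language of closure systems, by using the rules "$A\cup\{x\}$ implies its closure" and considering a maximal member below a supposed extra model. That version still needs the closure operator and the extremal choice, and its immediate bound is still $mn^2$.

The closest work to ours is by Zanuttini and Hébrard. In [9] they read a general CNF formula off the missing branches of the prefix tree of the relation. They then reduce its clauses to prime implicates and use the fact that the prime implicates of a Horn theory are Horn. In [4] they use closure under intersection to select Horn clauses directly, obtaining $mn$ clauses in $O(mn(m+n))$ time. The recursion tree of our procedure is this same prefix tree, and we claim no novelty for the bound $mn$ or for the formula produced. Splitting on a variable is the classical Shannon expansion, which Horiyama and Ibaraki [5] used to recognize Horn functions given by decision diagrams.

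Our contribution is a rule for merging *any* Horn descriptions of the two halves of a Horn relation. With this rule the theorem serves as its own induction hypothesis. The proof needs no envelope, least superset, extremal choice, ordering of the tuples or prime implicate, and it needs no information about the form of the clauses already built.

Section 2 fixes notation. Section 3.1 contains the whole proof (Theorem 3.1) and relies on no outside result. Section 3.2 deduces the identification theorem (Corollary 3.3) and states better time bounds (Theorem 3.4), which are proved in the appendix. Section 3.3 recovers the companion result on $k$-Horn approximation.

## 2. Preliminaries and basic definitions

Let $V$ be a set of $n$ Boolean variables. We identify a *tuple* with the set of variables it makes true, so a *relation* $\rho$ is a family of subsets of $V$. We write $m=|\rho|$. The symbol $0$ stands for "false" and belongs to no tuple.

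**Definition 2.1** (*Horn description*). A *Horn clause* $X\to y$ has a *body* $X\subseteq V$ and a *head* $y\in V\cup\{0\}$. A tuple $A$ *violates* it if $X\subseteq A$ and $y\notin A$. A *Horn theory* $H$ is a list of such clauses, and $M(H)$ is the set of its *models*, the tuples that violate none of them. We say that $H$ *describes* $\rho$ if $M(H)=\rho$.

**Definition 2.2** (*Closed relation*). A relation $\rho$ is *closed* if $A\cap B\in\rho$ for all $A,B\in\rho$.

**Lemma 2.3.** *A relation with a Horn description is closed.*

**Proof.** If $A\cap B$ violates $X\to y$, then both $A$ and $B$ contain $X$ and one of them omits $y$. That one violates the clause. □

The empty relation is described by the single clause $\emptyset\to0$, so our bounds are stated for $m\geq1$. Running times assume $n\geq 1$ and refer to a random access machine, with tuples and bodies stored as arrays of $n$ bits.

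## 3. Identifying Horn theories

### 3.1. Description

Suppose that $H_0$ and $H_1$ describe the halves of $\rho$ in which a variable $x$ is false and true. Then $\rho$ is described by $(x\vee H_0)\wedge(\neg x\vee H_1)$. Adding $\neg x$ to a Horn clause leaves it Horn, but adding $x$ may give it a second head. Algorithm Split (Fig. 1) keeps the old head if the data allow it, and otherwise uses $x$.

> **Algorithm Split**$(\rho,V)$
>
> **Input:** A relation $\rho$ over $V$.
> **Output:** A Horn theory, which describes $\rho$ if $\rho$ is closed.
>
> (1) If $\rho=\emptyset$, return the clause $\emptyset\to0$. Otherwise, if $V=\emptyset$, return no clauses.
>
> (2) Pick $x\in V$ and put
> $$\rho_0=\{A\in\rho : x\notin A\},\qquad \rho_1=\{A\setminus\{x\} : A\in\rho,\ x\in A\}.$$
> Compute $H_i=\mathrm{Split}(\rho_i,V\setminus\{x\})$ for $i=0,1$.
>
> (3) *Redirect* each clause of $H_0$ that is violated by some tuple of $\rho_1$, by changing its head to $x$.
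>
> (4) Add $x$ to the body of each clause of $H_1$. Return the two modified lists together.

Fig. 1. Algorithm Split.

**Theorem 3.1.** *Given a nonempty closed relation $\rho$, Split returns a Horn description of $\rho$ with at most $mn$ clauses in $O(m^2n^2)$ time.*

**Proof.** We show by induction on $n$ that the output describes every closed input, empty or not. This is clear in step (1). Otherwise $\rho_0$ and $\rho_1$ are closed, so the theories computed in step (2) satisfy $M(H_0)=\rho_0$ and $M(H_1)=\rho_1$. We substitute each value of $x$ in the output.

*Let $x=1$.* The redirected clauses become true. What remains is $H_1$, together with clauses that all tuples of $\rho_1$ satisfy. Its set of models is therefore $\rho_1$.

*Let $x=0$.* The clauses coming from $H_1$ become true. What remains is $H_0$, with each redirected clause $X\to y$ strengthened to $X\to0$. This loses no model, because

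$$\text{no tuple of }\rho_0\text{ contains the body of a redirected clause.}\tag{$*$}$$

Indeed, some $B\in\rho_1$ violates $X\to y$. If $A\in\rho_0$ contained $X$, then $A\cap B$ would violate $X\to y$ too. But $A\cap B=A\cap(B\cup\{x\})$ belongs to $\rho_0=M(H_0)$, a contradiction. The set of models is therefore $\rho_0$, and the induction is complete.

*Size.* Steps (3) and (4) create no clauses. For $m\geq1$, the output has no clauses when $n=0$. When $n>0$, induction gives at most $m(n-1)$ clauses if both halves are nonempty, and at most $m(n-1)+1\leq mn$ if one is empty.

*Time.* Each of these clauses is created once and passed up through the recursion. The halves against which it is tested on the way are disjoint parts of the input, so it meets each input tuple at most once. Step (3) thus makes at most $mn\cdot m$ comparisons in total, each costing $O(n)$. The remaining work is $O(n)$ per clause and $O(n)$ per tuple at each of $n$ levels, or $O(mn^2)$ in all. □

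**Example 3.2.** Let $\rho=\{\emptyset,\{Q\},\{P,R\}\}$, and split in the order $P,Q,R$. The first split gives $\rho_0=\{\emptyset,\{Q\}\}$ and $\rho_1=\{\{R\}\}$, and the recursive calls return

$$H_0=\{R\to0,\ QR\to0\},\qquad H_1=\{\emptyset\to R,\ Q\to0\}.$$

The tuple $\{R\}$ violates only the first clause of $H_0$, so the output is

$$\{R\to P,\ QR\to0,\ P\to R,\ PQ\to0\}.$$

**Remark.** The order $mn$ cannot be lowered in general. Let $\rho$ consist of the empty set and the $n$ singletons. A clause that holds on $\rho$ and is violated by $\{a,b\}$ must have body exactly $\{a,b\}$. Every Horn description therefore has at least $\binom n2$ clauses, while $m=n+1$.

### 3.2. Recognition and identification

The next statement contains Theorems 4.9 and 4.10 and Corollary 4.11 of [2]. Its first sentence is the characterization that goes back to McKinsey [8] and Horn [6], which we obtain here as a by-product.

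**Corollary 3.3.** *A nonempty relation has a Horn description if and only if it is closed. This can be decided with $O(m^2\log(m+1))$ intersections and comparisons of tuples. When a description exists, one with at most $mn\leq mn^2$ clauses can be found in $O(m^2n^2)$ time.*

**Proof.** The first and last assertions follow from Lemma 2.3 and Theorem 3.1. To test closure, sort the tuples and look up each pairwise intersection by binary search, as in [2]. □

This completes the proof of the theorem of Dechter and Pearl. Implementing step (3) with more care gives better running times.

**Theorem 3.4.** *Deciding whether a nonempty relation has a Horn description, and finding one with at most $mn$ clauses if so, can be done within either of the following time bounds:*

(1) $O(mn(m+n))$;

(2) $O(mn^4)$.

The first bound is that of Hébrard and Zanuttini [4]. We know of no earlier bound that, like the second, is linear in $m$ and polynomial in $n$. Both are proved in the appendix.

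### 3.3. Identifying $k$-Horn formulas

A theory is *$k$-Horn* if its clauses are Horn and have at most $k$ literals each. For completeness we recover Corollary 4.17 of [2]. Testing exactness on the missing branches of the prefix tree is a known idea (see [7,9]). We use one outside result: satisfiability of a Horn theory is decidable in time linear in its length [3].

**Theorem 3.5.** *Fix $k\geq1$. For any nonempty relation $\rho$, one can find in $O(mn^{k+1})$ time a $k$-Horn theory $\eta$ whose set of models is least subject to containing $\rho$, and decide whether $\eta$ describes $\rho$.*

**Proof.** Let $\eta$ consist of all $k$-Horn clauses that hold on $\rho$. It has length $O(n^k)$ and is found in $O(mn^k)$ time. It includes every $k$-Horn theory that holds on $\rho$, so its set of models is least.

Now carry out just the splitting of Fig. 1, in $O(mn^2)$ time. Each call with empty input is reached through a partial assignment, and the tuples outside $\rho$ are exactly the extensions of these assignments. There are at most $mn$ such calls, since each creates one clause and the size count in Theorem 3.1 did not use closure. Hence $M(\eta)=\rho$ if and only if $\eta$ is unsatisfiable under each of these at most $mn$ partial assignments. By [3], each test takes $O(n^k)$ time. □

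## 4. Conclusions

Horn descriptions of the two halves of a closed relation can be merged by editing each clause at most once. This fact alone gives the existence of Horn descriptions, the bound of $mn$ clauses, and the running time in the theorem of Dechter and Pearl.

The method depends on having all the models listed. Finding a tightest Horn approximation of an arbitrary relation, a problem left open in [2], is a different matter: according to a recent preprint of Babin [1], it has no output-polynomial algorithm unless P = NP. For exact description, we have not tried to optimize the power of $n$ in Theorem 3.4(2).

## Appendix A. Proof of Theorem 3.4

Keep the recursion tree of Split. Each internal node has a 0-branch and a 1-branch for its splitting variable. Call a leaf *empty* if its input relation is empty, and store each clause, in its current form, at the empty leaf that created it. The subtree of a call with $s$ tuples has $O(sn+1)$ nodes, because each level has at most $s$ nonempty calls.

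Consider a call with input $(\sigma,W)$ that has returned a theory $G$, not yet modified by its caller. To *trace* a tuple $Y\subseteq W$ is to follow its values from this call down to a leaf, in $O(n)$ steps. The leaf is empty exactly when $Y\notin\sigma$.

By steps (3) and (4), the body of the clause at an empty leaf consists of the variables set to 1 on the path from the call to that leaf. Its head is either $0$ or a variable set to 0 on that path. Thus tracing $Y$ either confirms that $Y\in\sigma$ or finds a clause of $G$ that $Y$ violates.

**Lemma A.1.** *If $M(G)=\sigma$, one can decide in $O(n^2)$ time whether a given clause $X\to y$ over $W$ is violated by some tuple of $\sigma$.*

**Proof.** We use forward chaining. Start with $Y=X$ and repeat the following steps.

- If $y\in Y$, answer no.
- Otherwise trace $Y$. If $Y\in\sigma$, answer yes.
- Otherwise the trace finds a clause $Z\to z$ of $G$ violated by $Y$. If $z=0$, answer no; if not, add $z$ to $Y$.

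Throughout, $X\subseteq Y$, and every tuple of $\sigma$ that contains $X$ contains $Y$. Each answer is therefore correct. Since $Y$ grows in every round but the last, there are at most $n+1$ rounds. □

**Proof of Theorem 3.4.** All the work of Split outside step (3) takes $O(mn^2)$ time.

(1) In step (3), for each $B\in\rho_1$, traverse the subtree of $\rho_0$, skipping the 1-branches of variables not in $B$. The empty leaves reached are exactly those whose bodies lie in $B$. Inspect the head at each, and mark the clause if $B$ violates it. Finally, redirect the marked clauses.

The traversals cost $O(|\rho_1|(|\rho_0|n+1))$. Over all calls, the products $|\rho_0||\rho_1|$ sum to $\binom m2$, because each pair of tuples is separated once. The numbers $|\rho_1|$ sum to at most $mn$. The total time is therefore $O(m^2n+mn^2)$. Closure is tested in $O(m^2n)$ further time by tracing every pairwise intersection from the root.

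(2) In each call that reaches step (3), perform two sets of tests before modifying $H_0$ or $H_1$. First use Lemma A.1 on $\rho_1$ to find the clauses to be redirected. Then, for each such clause $X\to y$, use Lemma A.1 on $\rho_0$ to test whether $X\to0$ is violated. If it is, stop and reject the input.

The second set of tests checks exactly $(*)$. Given $M(H_0)=\rho_0$ and $M(H_1)=\rho_1$, condition $(*)$ is all that the proof of Theorem 3.1 needs for the merge. By induction, every call that returns describes its input, whether or not the original input is closed. In particular, every use of Lemma A.1 is legitimate.

A closed input is never rejected, since all its subcalls have closed inputs and so satisfy $(*)$. By Lemma 2.3, the procedure therefore returns a description exactly when one exists. Each of at most $mn$ clauses undergoes at most two tests at each of at most $n$ levels, and each test costs $O(n^2)$. The total is $O(mn^4)$. □
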